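\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\begin{document}

\title{Exact Inferences from Prior-based Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous parameter, relative surprise inferences, and hence likelihood inferences, are known to be limits of Bayes rules. We ask when the limit can be removed. Define the rank of a model with $d$ parameters to be the dimension of the span of its log-likelihoods modulo constants. In a regular model of rank $d+1$, the MLE is the unique Bayes rule at every sample size under a bounded, invariant loss built from the prior. Conversely, if any continuous loss makes the MLE a Bayes rule at all large sample sizes, then the rank is at most $d(d+3)/2$, and the MLE and the observed information determine the likelihood. For discrete data this converse assumes that the loss is differentiable in mean. The bound is sharp for every $d$ and gives a complete classification for $d=1$. In every dimension, likelihood regions are lowest posterior loss regions for some continuous loss if and only if the rank is $d+1$.
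\end{abstract}

\section{Introduction}

Let $x=(x_1,\ldots,x_n)$ be a sample from one of the densities $\{f_\theta:\theta\in\Theta\}$, taken with respect to a measure $\mu$ on $\mathcal X$, and let $\Pi$ be a proper prior with density $\pi$. The relative belief ratio $RB(\theta\,|\,x)=\pi(\theta\,|\,x)/\pi(\theta)$ is proportional to the likelihood. So its maximizer $\theta_{\text{LRSE}}(x)$, the least relative surprise estimator of Evans (1997), is the MLE. The relative surprise regions
\[
C_\gamma(x)=\{\theta:RB(\theta\,|\,x)\ge c_\gamma(x)\}
\]
are likelihood regions. Here $c_\gamma(x)$ is the largest cutoff that leaves posterior probability at least $\gamma$.

A loss function $L(\theta,a)$ orders the parameter space in another way, through the posterior risk $r(a\,|\,x)=\int L(\theta,a)\,\Pi(d\theta\,|\,x)$. A Bayes rule is obtained by minimizing $r(\cdot\,|\,x)$, and the lowest posterior loss regions of Bernardo (2005) are
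\[
L_\gamma(x)=\{a:r(a\,|\,x)\le l_\gamma(x)\},
\]
with $l_\gamma(x)$ the smallest cutoff that gives posterior probability at least $\gamma$.

Evans and Jang (2011) showed that the two orderings agree on a finite parameter space when $L(\theta,a)=I(\theta\ne a)/\pi(\theta)$. For a continuous parameter they obtained $\theta_{\text{LRSE}}$ and $C_\gamma$ as limits along a sequence of discretized decision problems, and this is also the form of the results in Evans and Jang (2024). Their aim was to place likelihood inference within Bayesian decision theory. It therefore matters whether the limit is only a device of proof, or whether there is in fact no decision problem that these inferences solve.

We allow the loss to depend in any way on the model and the prior, but not on the data or their number. Since only the product $L(\theta,a)\pi(\theta)$ enters, this also allows the prior to be exchanged for any other positive continuous density, proper or not. The answer is governed by the \textit{rank} of the model, namely, the dimension of the linear span of its log-likelihood functions modulo constants. A regular model with $d$ parameters has rank at least $d+1$, and exponential families have rank exactly $d+1$.

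In Section 2 we construct a bounded prior-based loss under which the LRSE is the unique Bayes rule in every regular model of rank $d+1$. Section 3 contains the main result: if the LRSE is a Bayes rule at all large sample sizes, then the rank is at most $d(d+3)/2$. So being a Bayes rule forces a sufficient statistic of fixed dimension. For $d=1$ the two results meet. For example, no continuous loss makes the MLE a Bayes rule at all large sample sizes in the Cauchy, Student or logistic location model. In Section 4 we show that rank $d+1$ is necessary and sufficient for the regions, whatever the value of $d$.

The closest positive results concern exponential families. The identity of Diaconis and Ylvisaker (1979) makes the MLE of the mean a posterior mean under a flat prior on the natural parameter, and Hartigan (1998) obtains the MLE as the Bayes estimate under Kullback--Leibler loss and his maximum likelihood prior, which is typically improper. For general models Hartigan (1998), Ghosh and Liu (2011) and Okudo and Yano (2023) match the two estimators asymptotically, for particular losses. Burger and Lucka (2014) and Pereyra (2019) represent the mode of a log-concave posterior as a Bayes rule under a Bregman loss, which in general depends on the data.

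In the negative direction, Heinrich (2014) and Heinrich-Mertsching and Fissler (2022) show that no loss elicits the mode over large nonparametric classes of distributions. These results do not apply to the much smaller class of posteriors produced by one model. Rukhin (1978) describes the one-parameter families whose posteriors are symmetric and unimodal, so that the Bayes estimator does not depend on the choice of an even loss. He finds exponential laws with two-dimensional sufficient statistics. Our necessary conditions use a single unspecified loss and no symmetry, and they hold in every dimension.

\section{Exact Estimation: A Prior-based Loss Function}

The idea is to charge an estimate with the prior probability of the values that lie closer to it than the true value does. This makes sense for any parameter of interest $\psi=\Psi(\theta)$ with values in a separable metric space. Let $\Pi_\Psi$ be its marginal prior and $RB_\Psi(\cdot\,|\,x)$ the density of its posterior with respect to $\Pi_\Psi$. Let $D(a,\psi)$ be continuous, with $D(a,a)<D(a,\psi)$ for $\psi\ne a$, and put
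\begin{equation}
L_\Pi(\psi,a)=\Pi_\Psi\{\psi':D(a,\psi')<D(a,\psi)\}+\tfrac12\Pi_\Psi\{\psi':D(a,\psi')=D(a,\psi)\}.\label{rankloss}
\end{equation}
Following Evans and Jang (2011), an estimator is \textit{Bayesian unbiased} if its prior risk is at most its expected loss at a false value drawn independently from the prior.\smallskip

\noindent\textbf{Theorem 1}. Suppose that $\Pi_\Psi$ has full support. If $RB_\Psi(\cdot\,|\,x)$ is a strictly decreasing function of $D(\psi_{\text{LRSE}}(x),\cdot)$, then $\psi_{\text{LRSE}}(x)$ is the unique minimizer of the posterior risk under (\ref{rankloss}). If this holds for almost every $x$, then $\psi_{\text{LRSE}}$ is a Bayes rule and is Bayesian unbiased. It is then also admissible, provided the sampling distributions have the same null sets.

\noindent Proof: Write $R=RB_\Psi(\cdot\,|\,x)$ and $\hat\psi=\psi_{\text{LRSE}}(x)$. Symmetrizing in $\psi$ and $\psi'$ gives
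\[
r(a\,|\,x)=\frac12+\frac14\iint\{R(\psi)-R(\psi')\}\,\mathrm{sgn}\{D(a,\psi)-D(a,\psi')\}\,\Pi_\Psi(d\psi)\,\Pi_\Psi(d\psi').
\]
The integrand is at least $-|R(\psi)-R(\psi')|$, with equality everywhere when $a=\hat\psi$. When $a\ne\hat\psi$ it is strictly positive for $\psi$ near $\hat\psi$ and $\psi'$ near $a$. So $\hat\psi$ is the unique minimizer, and its posterior risk is at most $1/2$. Since $\int L_\Pi(\psi',a)\,\Pi_\Psi(d\psi')=1/2$ for every $a$, Bayesian unbiasedness follows. The prior risk is finite, so an estimator whose risk is nowhere larger is also Bayes and equals $\psi_{\text{LRSE}}$ almost everywhere.\smallskip

\noindent The pairwise comparison in this proof is the usual argument for the optimality of the likelihood ratio in ranking, see Cl\'emen\c{c}on, Lugosi and Vayatis (2008). Measuring the size of a set by its prior content is taken from Evans, Guttman and Swartz (2006).\smallskip

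\noindent\textbf{Example 1.} \textit{Regression}

Evans and Jang (2011, Example 2) estimate $\psi=w'\beta$ in a normal linear model with known variance and a normal prior. There $\log RB_\Psi$ is a strictly concave quadratic, so Theorem 1 applies with $D(a,\psi)=|a-\psi|$. Their estimator is thus an admissible Bayes rule when the loss is the prior probability of the interval with center $a$ and endpoint $\psi$.\smallskip

For the rest of the paper $\psi=\theta$. We take $\Theta$ to be a connected real-analytic manifold of dimension $d$ without boundary, such as an open set in $\mathbb R^d$ or a sphere, and $\pi$ to be positive and continuous. The space $\mathcal X$ is separable metric, possibly discrete, and $\mu$ has full support. The function $\ell_x(\theta)=\log f_\theta(x)$ is finite and analytic in $\theta$, and its $\theta$-derivatives are jointly continuous in $(\theta,x)$. For a sample we write $\ell_x=\sum_i\ell_{x_i}$.

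Let $V$ be the linear span of the constants and the functions $\ell_x$, so that the rank is $\dim V-1$. A model of finite rank $k$ has the form $f_\theta(x)=h(x)\exp\{T(x)\cdot y(\theta)\}$ with $T(x),y(\theta)\in\mathbb R^k$, and so it is a possibly curved exponential family.

To control the tails, fix a continuous $q:\Theta\to[1,\infty)$ with compact sublevel sets and put $\|m\|=\sup|m|/q$. Say that $m\in V$ is \textit{peaked at} $a$ if $a$ is its only maximizer, its Hessian at $a$ is negative definite, and
\begin{equation}
m\le C-cq\quad\text{for some constants $C$ and $c>0$}.\label{peak}
\end{equation}
A sample is \textit{regular} if $\ell_x$ is peaked. The model is \textit{regular} if $q$ can be chosen so that the following hold.

\begin{description}
\item[(M1)] Each $\|\ell_x\|$ is finite, and $x\mapsto\ell_x$ is continuous in this norm.
\item[(M2)] For each $a$ there are finitely many $x_i\in\mathcal X$ and weights $w_i>0$ such that $\sum w_i\ell_{x_i}$ is peaked at $a$ and the scores $\nabla\ell_{x_i}(a)$ span $\mathbb R^d$.
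\end{description}

\noindent Condition (M2) is a finite version of identifiability and nonsingular Fisher information. It implies that the rank is at least $d+1$.\smallskip

\noindent\textbf{Corollary 2}. In a regular model of rank $d+1$ there is, for each $a$, a nonzero $D_a\in V$ with $D_a\ge0$ and $D_a(a)=0$, unique up to a positive factor. The loss
\begin{equation}
L_\Pi(\theta,a)=\Pi\{\theta':D_a(\theta')<D_a(\theta)\}\label{klloss}
\end{equation}
is bounded, continuous and invariant under reparameterization, and it vanishes only when $a=\theta$. For every $n$, and every sample with a unique MLE, the MLE is the unique minimizer of the posterior risk. When the Kullback--Leibler divergences are finite we can take $D_a(\theta)=KL(f_a,f_\theta)$.

\noindent Proof: The elements of $V$ whose value and gradient vanish at $a$ form a line, which varies continuously with $a$. By (M2) it is spanned by a function $D_a$ with $-D_a$ peaked at $a$, and we normalize by $\|D_a\|=1$. If $a$ is the unique MLE, then $\ell_x(a)-\ell_x$ is a positive multiple of $D_a$, so Theorem 1 applies. Level sets of the nonconstant analytic function $D_a$ are null. Hence (\ref{rankloss}) reduces to (\ref{klloss}), which is continuous by dominated convergence. Finally, $KL(f_a,f_\cdot)$ is an average of elements of the finite-dimensional space $V$. It is nonnegative, vanishes at $a$ and is not identically zero.\smallskip

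\noindent\textbf{Example 2.} \textit{Models of rank $d+1$}

Let $f_\theta(x)=\exp\{\theta\cdot x-A(\theta)\}$ be a minimal exponential family with open natural parameter space. Then $V$ is spanned by $1,\theta_1,\ldots,\theta_d$ and $A$. The model is regular with $q=1+|\theta|+|A(\theta)|$, since the mean $\nabla A(a)$ is interior to the convex hull of finitely many support points.

In particular, the mean of a $N_d(\theta,I)$ sample is a proper Bayes rule, and is admissible for every $d$, when the loss is the prior probability of the ball with center $a$ and radius $|\theta-a|$. The inadmissibility results of Stein (1956) and Brown (1966) do not apply, because this loss is not translation invariant.

There are also curved families of rank $d+1$. Two examples are the von Mises--Fisher family on the $d$-sphere with known concentration, and Fisher's problem of the Nile, $f_\theta(u,v)=\exp(-\theta u-v/\theta)$ for $u,v>0$.

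\section{Exact Estimation: The Converse}

By a \textit{continuous loss} we mean a continuous $L:\Theta\times\Theta\to[0,\infty)$ that vanishes exactly when $a=\theta$ and satisfies, for some $\kappa\ge0$,
\begin{equation}
\int\sup_{a\in K}L(\theta,a)\,\Pi_\kappa(d\theta)<\infty\quad\text{for all compact }K,\qquad\Pi_\kappa(d\theta)=e^{-\kappa q(\theta)}\Pi(d\theta).\label{dom}
\end{equation}
Condition (\ref{dom}) ensures that posterior risks are finite once a regular sample has been repeated often enough. The loss is \textit{differentiable in mean} if, in addition, $a\mapsto L(\cdot,a)$ is continuously differentiable as a map into $L^1(\Pi_\kappa)$. Subject to integrability, this covers smooth losses and $|\theta-a|^p$ for every $p>0$.

We call a loss \textit{exact} if, for all sufficiently large $n$, $\theta_{\text{LRSE}}(x)$ minimizes $r(\cdot\,|\,x)$ for almost every regular sample of size $n$. Uniqueness of the minimizer is not required. We call the model \textit{connected} if any two points of $\mathcal X$ are joined by a continuous path $x(t)$ for which $t\mapsto\ell_{x(t)}$ is Lipschitz in $\|\cdot\|$. This is the usual situation with continuous data.

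The obstruction to exactness is the following. A function has a \textit{fold} at a critical point if its Hessian there is negative semidefinite with a one-dimensional kernel, and its third derivative along the kernel is not zero. This does not depend on the coordinates. We prove the main result in the Appendix.\smallskip

\noindent\textbf{Theorem 3}. Suppose that a regular model has an exact continuous loss $L$, and that either the model is connected or $L$ is differentiable in mean. Then

(i) no element of $V$ has a fold;

(ii) an element of $V$ whose gradient and Hessian both vanish at some point is constant.

\noindent Consequently the rank is at most $d(d+3)/2$, and two samples with the same MLE and the same observed information have proportional likelihoods.\smallskip

\noindent The consequences follow from (ii), because a gradient and a Hessian together have $d(d+3)/2$ coordinates. The same count gives the bound of Kuiper (1970) on the dimension spanned by a tight immersion. The work lies in deriving (i) from a loss about which so little is known. We show that a fold at $\theta_0$ produces a curve of actions, starting at $\theta_0$, along which $L(\theta_0,\cdot)$ is constant.\smallskip

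\noindent\textbf{Example 3.} \textit{Sharpness}

Let $A_1,\ldots,A_k$ be linearly independent positive definite matrices, where $1\le k\le d(d+1)/2$. For each observation an instrument $j$ is chosen uniformly from $\{1,\ldots,k\}$, and we record $j$ together with a $N_d(\theta,A_j^{-1})$ measurement. This model is regular with $q=1+|\theta|^2$ and has rank $d+k$. Every likelihood is a normal curve, so the loss $|\theta-a|^2/\pi(\theta)$, which is differentiable in mean, is exact. Thus every rank from $d+1$ to $d(d+3)/2$ occurs.\smallskip

For $d=1$ both ends of this range equal 2.\smallskip

\noindent\textbf{Corollary 4}. A regular connected one-parameter model has an exact continuous loss if and only if its rank is 2. An arbitrary regular one-parameter model has an exact loss that is differentiable in mean if and only if its rank is 2.

\noindent Proof: Necessity is Theorem 3. For sufficiency use (\ref{klloss}) in the first case and the loss (\ref{support}) of Theorem 7 in the second.\smallskip

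\noindent\textbf{Corollary 5}. Let $f(x-\theta)$ be a regular connected location model.

(a) On the line, an exact continuous loss exists if and only if $\log f(x)$ is, up to an additive constant, one of
\[
bx-Ax^2,\qquad bx-Ae^{\alpha x}\ \ (b\alpha>0),\qquad-Ae^{\alpha x}-Be^{-\beta x}\ \ (\alpha,\beta>0),
\]
where $A,B>0$.

(b) If $d\ge2$ and $f$ is spherically symmetric, an exact continuous loss exists if and only if $f$ is normal.

\noindent Proof: The listed models have rank $d+1$, so Corollary 2 applies. Conversely, Theorem 3 makes $V$ finite-dimensional. It is translation invariant and hence closed under differentiation.

In (a) the rank is 2, so $(\log f)'$ solves a homogeneous second-order linear equation with constant coefficients. If the characteristic roots are not real, or are both positive or both negative, then $f$ is bounded away from zero on a set of infinite measure, which is impossible. A double zero root, a single zero root and roots of opposite sign give the three forms, and integrability fixes the signs.

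In (b), $\log f$ is an exponential polynomial whose exponents form a finite rotation-invariant subset of $\mathbb C^d$. So it is a polynomial in $|x|^2$. If its degree were at least four, then it and its iterated Laplacians would span a space containing $|\theta|^4$, contrary to Theorem 3(ii).\smallskip

\noindent\textbf{Example 4.} \textit{Models with no exact loss}

The Cauchy and Student location models are regular and connected with $q=1+\log(1+\theta^2)$, and so is the logistic model with $q=1+|\theta|$. For (M2), put equal weights on $a\pm\epsilon$ with $\epsilon$ small. By Corollary 5 none of these has an exact continuous loss. So for every prior and every continuous loss there are infinitely many $n$ at which the MLE fails, with positive probability, to minimize the posterior risk.

The model $N(\theta,\theta^2)$, $\theta>0$, is regular and connected with $q=1+\theta^{-2}+|\log\theta|$. Its space $V$ is spanned by $1,\theta^{-1},\theta^{-2}$ and $\log\theta$, so its rank is 3 and the same conclusion holds. The genetic linkage model, with cell probabilities $(2+\theta,1-\theta,1-\theta,\theta)/4$, also has rank 3 and so has no exact loss that is differentiable in mean.

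For $d\ge2$ the rank alone does not decide the matter. Independent $N(\theta_1,1)$ and $N(\theta_2,\theta_2^2)$ observations give a model of rank 4, as does Example 3 with $d=k=2$. But with $\eta=1/\theta_2$ its space $V$ contains $-\theta_1^2/2+\log\eta-(\eta-1)+(\eta-1)^2/2$, which has a fold at $(\theta_1,\eta)=(0,1)$.\smallskip

Evans and Jang (2011) keep the sample size fixed. The next result, proved in the Appendix, shows that their limit can be unavoidable even when the loss is tailored to a single $n$.\smallskip

\noindent\textbf{Theorem 6}. Let $f_\theta(x)\propto\exp\{-(x-\theta)^4\}$ and $q=1+\theta^4$, and fix $n\ge3$. There is no continuous loss, satisfying (\ref{dom}) with $\kappa<n$, under which $\theta_{\text{LRSE}}$ minimizes the posterior risk for almost every sample of size $n$.

\section{Exact Regions}

Say that a loss is \textit{exact for regions} if, for all sufficiently large $n$ and almost every regular sample of size $n$, we have $L_\gamma(x)=C_\gamma(x)$ for all $\gamma\in(0,1)$. For this property there is a complete answer in every dimension and for every sample space.

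In a regular model of rank $d+1$, choose a basis $1,y_1,\ldots,y_{d+1}$ of $V$. We show below that $y=(y_1,\ldots,y_{d+1})$ identifies $\Theta$ with the boundary of a convex set in $\mathbb R^{d+1}$. Let $N(\theta)$ be the outward unit normal, $\sigma$ the surface measure and $\pi_\sigma=d\Pi/d\sigma$, and put
\begin{equation}
L^*(\theta,a)=\frac{N(\theta)\cdot\{y(\theta)-y(a)\}}{\pi_\sigma(\theta)}.\label{support}
\end{equation}
This has the form of the finite-case loss of Evans and Jang (2011), with the indicator replaced by the distance from $y(a)$ to the tangent plane at $y(\theta)$.\smallskip

\noindent\textbf{Theorem 7}. A regular model has a continuous loss that is exact for regions if and only if its rank is $d+1$. In that case (\ref{support}) is such a loss, it is differentiable in mean, and for every regular sample of any size
\begin{equation}
r(a\,|\,x)=\alpha(x)-\beta(x)\log RB(a\,|\,x)\quad\text{with }\beta(x)>0.\label{affine}
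\end{equation}

\noindent Proof: Necessity is proved in the Appendix. Suppose the rank is $d+1$. By (M2), $y$ is an immersion and each $a$ is the unique maximizer of some $\xi\cdot y$, so $y$ is injective. By (M1) and (\ref{peak}), $q$ and $1+|y|$ are bounded by multiples of each other. So $S=y(\Theta)$ is a closed embedded hypersurface. It lies in the boundary of its closed convex hull $K$, which has nonempty interior.

If $\xi\cdot y$ is peaked, then $\xi\cdot z+c|z|\le C$ on $S$ for some $c>0$, and hence on $K$ by convexity. Thus $K$ contains no line, and so $\partial K$ is homeomorphic to a $d$-sphere or to $\mathbb R^d$. Now $S$ is closed, and it is open in $\partial K$ by invariance of domain. Therefore $S=\partial K$. Each tangent plane meets $S$ at one point only, so $L^*(\theta,a)>0$ for $a\ne\theta$.

By convexity the area of $S$ inside a ball of radius $R$ is $O(R^d)$. So $L^*(\cdot,a)$ is an affine function of $y(a)$ with coefficients in $L^1(\Pi_1)$. This gives (\ref{dom}) and differentiability in mean.

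For a regular sample write $\ell_x=\xi\cdot y+\text{const}$. Since $e^{\xi\cdot z}$ decays exponentially on $K$, the divergence theorem gives $\int_Se^{\xi\cdot z}N\,d\sigma=\xi\int_Ke^{\xi\cdot z}\,dz$. Hence
\[
\int L^*(\theta,a)e^{\xi\cdot y(\theta)}\,\Pi(d\theta)=\int_S(N\cdot z)e^{\xi\cdot z}\,d\sigma-\{\xi\cdot y(a)\}\int_Ke^{\xi\cdot z}\,dz.
\]
This is (\ref{affine}), and it implies that $L_\gamma(x)=C_\gamma(x)$ for all $\gamma\in(0,1)$.\smallskip

For an exponential family with $y=(\theta,-A(\theta))$, the loss (\ref{support}) is $KL(f_\theta,f_a)/\pi(\theta)$. The calculation then reduces to the integration by parts of Diaconis and Ylvisaker (1979), which also underlies the results of Burger and Lucka (2014) and Pereyra (2019). What Theorem 7 adds is the extension to all models of rank $d+1$, and the fact that no other regular model has such a loss.

\section{Conclusions}

In regular models of rank $d+1$, relative surprise inferences need no limiting argument. The estimator is the unique Bayes rule under a bounded prior-based loss, and the regions are lowest posterior loss regions under (\ref{support}). No other regular model has a continuous loss that is exact for regions. Under the conditions of Theorem 3, no model of rank above $d(d+3)/2$ has an exact loss even for the estimator. In those models the limit used by Evans and Jang (2011) cannot be replaced by one loss that serves at all large sample sizes.

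Three matters are not settled here. For point estimation with $d\ge2$, the bound on the rank is sharp, but we have not described all the models of intermediate rank that have an exact loss. For discrete data we do not know whether differentiability in mean can be dropped from Theorem 3. Finally, Theorem 1 allows nuisance parameters, while the converse results concern the full parameter.

\section*{Appendix}

We use three elementary facts throughout.

\textit{Stability.} Let $m$ be peaked at $a$. Any $m'\in V$ that is close enough to $m$, both in $\|\cdot\|$ and in $C^2$ near $a$, is peaked at a nearby point. This point is its only critical point near $a$, and (\ref{peak}) holds with $c$ replaced by $c-\|m'-m\|$.

\textit{Weighted samples.} Call $p=\sum w_i\ell_{x_i}$, with all $w_i>0$, a weighted log-likelihood. Given $a$ and finitely many elements of $V$, we can choose the $x_i$ so that these elements are linear combinations of the $\ell_{x_i}$ up to constants, and so that for $b$ near $a$ there are smooth positive weights making $p_b=\sum w_i(b)\ell_{x_i}$ peaked at $b$. To do so, add the extra points to those in (M2) with small weights. Then correct the original weights so that the gradient at $b$ vanishes, which is possible because the scores span, and apply stability.

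\textit{Null sets.} Call a sample $\kappa$-regular if it is regular with $c>\kappa$ in (\ref{peak}). These samples form an open set, and a regular sample repeated $k$ times is $\kappa$-regular for all large $k$. On this set $r(b\,|\,x)$ and $r(\theta_{\text{LRSE}}(x)\,|\,x)$ are continuous in $x$, by stability and (\ref{dom}). Since $\mu$ has full support, if the LRSE minimizes the posterior risk for almost every regular sample of a given size, then it does so for every $\kappa$-regular sample of that size.\smallskip

For a continuous path of actions $a(\tau)$, $\tau\in[0,1]$, and functions $h_\tau(\theta)$ that are Lipschitz in $\tau$, define
\[
\Lambda_a(h)=\left[\int L(\theta,a(\tau))h_\tau(\theta)\,\Pi(d\theta)\right]_{\tau=0}^{\tau=1}-\int_0^1\!\!\int L(\theta,a(\tau))\,\partial_\tau h_\tau(\theta)\,\Pi(d\theta)\,d\tau.
\]
Any other compact interval can replace $[0,1]$. The equation $\Lambda_a(h)=0$ is a first-order condition that requires no derivative of $L$. The first lemma is a form of the envelope theorem, compare Milgrom and Segal (2002).\smallskip

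\noindent\textbf{Lemma A1}. Let $L$ be a continuous loss under which the LRSE minimizes the posterior risk for almost every regular sample of size $n$. Let $x(\tau)$ be a continuous path of $\kappa$-regular samples of size $n$ such that $\ell_\tau=\ell_{x(\tau)}$ is Lipschitz in $\|\cdot\|$, and let $a(\tau)$ be the maximizer of $\ell_\tau$. Then $\Lambda_a(\phi(\tau)e^{\ell_\tau})=0$ for every $C^1$ function $\phi$.

\noindent Proof: By compactness $\ell_\tau\le C-cq$ for all $\tau$ with $c>\kappa$, so $|\partial_\tau e^{\ell_\tau}|\le C'e^{-\kappa q}$. Put $R(\tau,b)=\int L(\theta,b)e^{\ell_\tau}\,d\Pi$ and $g(\tau)=R(\tau,a(\tau))=\min_bR(\tau,b)$. For $s<t$,
\[
R(t,a(t))-R(s,a(t))\le g(t)-g(s)\le R(t,a(s))-R(s,a(s)).
\]
Each bound equals $\int_s^t\!\int L(\theta,b)\,\partial_\tau e^{\ell_\tau}\,d\Pi\,d\tau$, with $b=a(t)$ or $b=a(s)$. The map $\tau\mapsto L(\cdot,a(\tau))$ is uniformly continuous into $L^1(\Pi_\kappa)$. Summing over finer and finer partitions therefore gives
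\[
g(t)-g(0)=\int_0^t\!\!\int L(\theta,a(\tau))\,\partial_\tau e^{\ell_\tau}\,d\Pi\,d\tau.
\]
The product rule for $\phi g$ completes the proof.\smallskip

The next lemma extends this identity to functions that are not likelihoods of any sample. Let $\mathcal G$ be the class of smooth functions $G(\tau,t)$ on $[0,1]\times\mathbb R$ that vanish for all $t$ below some bound.\smallskip

\noindent\textbf{Lemma A2}. Assume the hypotheses of Theorem 3. Let $p_\tau=\sum w_i(\tau)\ell_{x_i}$ and $u_\tau=\sum v_i(\tau)\ell_{x_i}$ have smooth coefficients, with $w_i>0$ and $v_i$ of either sign. Suppose that $p_\tau$ is peaked at $a(\tau)$ and that $a(\tau)$ is a critical point of $u_\tau$. Then $\Lambda_a(G(\tau,p_\tau)e^{u_\tau})=0$ for all $G\in\mathcal G$.

\noindent Proof: We first prove, in each of the two cases, that
\begin{equation}
\Lambda_a(G(\tau,p_\tau))=0\quad\text{for all }G\in\mathcal G.\label{key}
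\end{equation}

\textit{The connected case.} Consider first a continuous path of regular samples with $\ell_\tau$ Lipschitz in $\|\cdot\|$. Lemma A1 applies to the $k$-fold repetition of this path for all $k\ge k_0$, say. Hence $\Lambda_a(e^{k_0\ell_\tau}P(\tau,e^{\ell_\tau}))=0$ for every polynomial $P$. The left side is continuous in the $C^1$ norm of $P$ on a rectangle $[0,1]\times[0,e^C]$, so the identity holds for all $C^1$ functions $P$. Taking $P(\tau,v)=v^{-k_0}G(\tau,\log v)$ gives (\ref{key}) with $\ell_\tau$ in place of $p_\tau$.

Now consider $p_\tau$. Since $G$ is arbitrary we may assume that $\sum w_i(\tau)=1$. Fix a connecting path between each pair of the $x_i$, and construct a path $x^N(\tau)$ of samples of size $N$ as follows. At time $j/N$ the sample consists of copies of the $x_i$, with counts within one of $Nw_i(j/N)$. Consecutive counts differ by an amount bounded independently of $N$. So we can pass from one such sample to the next by moving a bounded number of observations along the connecting paths.

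The functions $p^N_\tau=\ell_{x^N(\tau)}/N$ are Lipschitz in $\tau$, in $\|\cdot\|$, with a constant independent of $N$. They converge to $p_\tau$ uniformly in $\tau$, both in $\|\cdot\|$ and in $C^2$ on compact sets. By stability the samples are regular for large $N$, and their maximizers $a^N(\tau)$ converge uniformly to $a(\tau)$. We have shown that $\Lambda_{a^N}(G(\tau,p^N_\tau))=0$. In this identity all integrands vanish for $\theta$ outside a fixed compact set. For each $\theta$ the derivatives $\partial_\tau p^N_\tau(\theta)$ are bounded by $Cq(\theta)$ and converge weak$^*$ in $L^\infty[0,1]$ to $\partial_\tau p_\tau(\theta)$. They enter linearly, and all other factors converge uniformly. Letting $N\to\infty$ gives (\ref{key}).

\textit{The differentiable case.} Let $\omega_a$ be the derivative of $a\mapsto L(\cdot,a)$. If $x$ is a regular sample with MLE $a$, then minimality for its repetitions gives $\int\omega_ae^{k\ell_x}\,d\Pi=0$ for all $k\ge k_0$. By polynomial approximation as above, $\int\omega_aH(\ell_x)\,d\Pi=0$ for every continuous $H$ that vanishes below some bound. A weighted log-likelihood with rational weights is a multiple of some $\ell_x$. So $\int\omega_aH(p)\,d\Pi=0$ whenever such a $p$ is peaked at $a$. By stability and the continuity of $a\mapsto\omega_a$, this extends to real weights. The path $a(\tau)$ is smooth, and the product rule gives
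\[
\Lambda_a(G(\tau,p_\tau))=\int_0^1\!\!\int\omega_{a(\tau)}a'(\tau)\,G(\tau,p_\tau)\,d\Pi\,d\tau=0.
\]

\textit{Completion of the proof.} For $|\epsilon|$ small, $p_\tau+\epsilon u_\tau$ has positive weights and is peaked at the same point $a(\tau)$, for every $\tau$. Apply (\ref{key}) to it and differentiate $j$ times at $\epsilon=0$. This gives $\Lambda_a(\partial_t^jG(\tau,p_\tau)\,u_\tau^j)=0$. Every member of $\mathcal G$ is the $j$-th $t$-derivative of another member, so $\Lambda_a(G(\tau,p_\tau)u_\tau^j)=0$ for all $G\in\mathcal G$ and all $j$. Now sum the exponential series. The differentiation and the summation are justified because the functions involved are smooth and supported in a fixed compact set.\smallskip

\noindent\textbf{Lemma A3}. In the setting of Lemma A2, suppose that a fixed point $\theta_0$ satisfies the following for every $\tau$.

(a) $\nabla u_\tau(\theta_0)=0$ and $\nabla p_\tau(\theta_0)\ne0$.

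(b) On the level set $S_\tau=\{\theta:p_\tau(\theta)=p_\tau(\theta_0)\}$, the only maximizer of $u_\tau$ is $\theta_0$.

(c) The Hessian of $u_\tau$ at $\theta_0$ is negative definite on the tangent space of $S_\tau$.

\noindent Then $L(\theta_0,a(0))=L(\theta_0,a(1))$.

\noindent Proof: Put $\Delta_\tau=p_\tau-p_\tau(\theta_0)$ and $\varphi_\tau=u_\tau(\theta_0)-u_\tau+B\Delta_\tau^2$. The value and gradient of $\varphi_\tau$ vanish at $\theta_0$ for every $\tau$. By (a), (c) and compactness, its Hessian there is positive definite for all $\tau$ once $B$ is large. So $\varphi_\tau\ge c|\theta-\theta_0|^2$ on a coordinate ball $U$ about $\theta_0$, and this persists when $B$ is increased. By (b) we can increase $B$ until $\varphi_\tau>0$ on the compact set $\{(\tau,\theta):|\Delta_\tau(\theta)|\le1,\ \theta\notin U\}$. The value and gradient of $\partial_\tau\varphi_\tau$ also vanish at $\theta_0$, so $|\partial_\tau\varphi_\tau|\le C|\theta-\theta_0|^2$ on $U$.

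Let $\chi\ge0$ be smooth, supported in $[-1,1]$ and equal to 1 near 0. Put
\[
h^k_\tau=\frac{\chi(\Delta_\tau)e^{-k\varphi_\tau}}{Z_k(\tau)},\qquad Z_k(\tau)=\int\chi(\Delta_\tau)e^{-k\varphi_\tau}\,d\Pi.
\]
This has the form $G(\tau,p_\tau)e^{ku_\tau}$ with $G\in\mathcal G$, so $\Lambda_a(h^k)=0$ by Lemma A2. Uniformly in $\tau$ we have $Z_k\ge ck^{-d/2}$ and
\begin{align*}
\int\left|\partial_\tau\{\chi(\Delta_\tau)e^{-k\varphi_\tau}\}\right|d\Pi&\le C\int_U(1+k|\theta-\theta_0|^2)e^{-ck|\theta-\theta_0|^2}d\theta+Cke^{-ck}\\
&\le C'k^{-d/2}.
\end{align*}
Hence $\int|\partial_\tau h^k_\tau|\,d\Pi$ is bounded in $k$ and $\tau$. Moreover, the integrals of $h^k_\tau$ and $|\partial_\tau h^k_\tau|$ outside any neighborhood of $\theta_0$ tend to zero uniformly in $\tau$.

Since $\int\partial_\tau h^k_\tau\,d\Pi=0$, we may replace $L(\theta,a(\tau))$ by $L(\theta,a(\tau))-L(\theta_0,a(\tau))$ in the double integral defining $\Lambda_a(h^k)$. By uniform continuity of $L$ on compact sets, that integral tends to zero. The boundary term tends to $L(\theta_0,a(1))-L(\theta_0,a(0))$, which is therefore zero.\smallskip

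\noindent\textbf{Lemma A4}. In a regular model, if the gradient and Hessian of a nonconstant $m\in V$ vanish at some point, then some element of $V$ has a fold.

\noindent Proof: By (M2) we can use elements of $V$ as coordinates centered at that point, so that linear functions belong to $V$. Also by (M2), after a linear change of coordinates there is $D\in V$ with $D=|\theta|^2+O(|\theta|^3)$. By analyticity $m-m(0)=P+O(|\theta|^{k+1})$, where $P\ne0$ is a homogeneous polynomial of degree $k\ge3$. Multiplying $m$ by a constant, we may suppose that the maximum of $P$ on the unit sphere is 1, attained at $v$. Then $\nabla P(v)=kv$ and $\nabla^2P(v)v=k(k-1)v$, while $\nabla^2P(v)\le kI$ on $v^\perp$. So the largest eigenvalue of $\nabla^2P(v)$ is simple, with eigenvector $v$.

As $\epsilon\to0$, the functions $m_\epsilon(\theta)=\epsilon^{-k}\{m(\epsilon\theta)-m(0)\}$ and $D_\epsilon(\theta)=\epsilon^{-2}D(\epsilon\theta)$ converge to $P$ and $|\theta|^2$ in $C^3$ near $v$. Let $\lambda_\epsilon$ be the largest $\lambda$ for which $\nabla^2m_\epsilon(v)-\lambda\nabla^2D_\epsilon(v)$ is singular, so that $\lambda_\epsilon\to k(k-1)/2$. For small $\epsilon$ and $\lambda=\lambda_\epsilon$ this matrix is negative semidefinite, and its kernel is spanned by a unit vector $v_\epsilon\to v$. The third derivative of $m_\epsilon-\lambda_\epsilon D_\epsilon$ at $v$ along $v_\epsilon$ tends to $k(k-1)(k-2)\ne0$. Subtracting the linear part at $v$ and undoing the scaling gives an element of $V$ with a fold at $\epsilon v$.\medskip

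\noindent\textbf{Proof of Theorem 3}: By Lemma A4 it suffices to prove (i). Suppose that $u\in V$ has a fold at $\theta_0$. Choose weighted log-likelihoods $p_b$, peaked at $b$ for $b$ near $\theta_0$, whose points $x_i$ also represent $u$. Put $D_b=p_b(b)-p_b$. By the Morse lemma there are coordinates centered at $\theta_0$ in which $D_0=|\theta|^2$. After an orthogonal change of coordinates, and after shifting $u$ and multiplying it by a positive constant, we have $\theta=(s,z)\in\mathbb R\times\mathbb R^{d-1}$ and
\[
u(\theta)=-Q(z)+T(\theta)+O(|\theta|^4).
\]
Here $Q$ is a positive definite quadratic form and $T$ is a cubic form with $T(s,0)=s^3$. When $d=1$ the variable $z$ is absent.

Let $u_\tau=u+\tau D_0$. This has a critical point at 0 for every $\tau$, and we now find a second one. Substitute $\theta=(\tau s',\tau^2z')$ in $\nabla u_\tau=0$ and divide by $\tau^2$. The resulting equations extend smoothly to $\tau=0$, where they read
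\[
3s'^2+2s'=0,\qquad\nabla Q(z')=s'^2\nabla_zT(1,0).
\]
The solution with $s'=-2/3$ is nondegenerate. The implicit function theorem therefore gives a smooth curve of critical points
\[
a(\tau)=(-2\tau/3,0)+O(\tau^2).
\]

We check the conditions of Lemma A3 for $u_\tau$ and $p_{a(\tau)}$ when $\tau>0$ is small. Additive constants in $u_\tau$ play no role. Write $a=a(\tau)$. By stability the level set $S_\tau=\{D_a=D_a(0)\}$ lies in a ball $|\theta|\le C\tau$. On this ball $\nabla^2D_a=2I+O(\tau)$, so
\begin{equation}
D_a(\theta)=|\theta-a|^2\{1+O(\tau)\},\qquad\nabla D_a(0)=(4\tau/3,0)+O(\tau^2).\label{level}
\end{equation}
This gives (a). It also shows that the tangent space of $S_\tau$ at 0 is within an angle $O(\tau)$ of $\{s=0\}$, which gives (c).

For (b), let $\theta\in S_\tau$ satisfy $u_\tau(\theta)\ge0=u_\tau(0)$. Then $Q(z)=O(\tau^3)$, so $z=O(\tau^{3/2})$. By (\ref{level}), $|s+2\tau/3|=2\tau/3+O(\tau^2)$, and there are two possibilities. If $s=-4\tau/3+O(\tau^2)$, then
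\[
u_\tau(\theta)\le s^3+\tau s^2+O(\tau^{7/2})=-\tfrac{16}{27}\tau^3+O(\tau^{7/2})<0,
\]
a contradiction. Otherwise $s=O(\tau^2)$, and so $|\theta|=O(\tau^{3/2})$. In this case $0=D_a(\theta)-D_a(0)=\nabla D_a(0)\cdot\theta+O(|\theta|^2)$, and (\ref{level}) gives $|s|\le C\tau^{1/2}|\theta|$. Hence $|z|^2\ge|\theta|^2/2$ and $u_\tau(\theta)\le-c|\theta|^2+C\tau|\theta|^2$, which forces $\theta=0$. This proves (b).

Lemma A3 now applies on every compact subinterval of some $(0,\tau_0)$. So $L(\theta_0,a(\tau))$ is constant on $(0,\tau_0)$. Letting $\tau\to0$ shows that the constant is $L(\theta_0,\theta_0)=0$. Since $a(\tau)\ne\theta_0$, this contradicts the definition of a continuous loss.\medskip

\noindent\textbf{Proof of Theorem 6}: Suppose that $L$ is such a loss and put $W(\theta,a)=L(\theta,a)\pi(\theta)$. Let $x\ne0$ satisfy $\sum x_i^3=0$. The shifted sample $(x_1+\tau,\ldots,x_n+\tau)$ is $\kappa$-regular with MLE $\tau$. Its likelihood is a constant multiple of $K_t(\theta-\tau)$, where
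\[
K_t(u)=\exp(-nu^4+t_1u^3+t_2u^2),\qquad t=\left(4\textstyle\sum x_i,\,-6\sum x_i^2\right).
\]
The first three power sums have independent gradients at $(-1,1,0,\ldots,0)$, so the possible values of $t$ include an open set.

For smooth, compactly supported $\phi$ put $A(u)=\int W(\tau+u,\tau)\phi'(\tau)\,d\tau$ and $B(u)=\int W(\tau+u,\tau)\phi(\tau)\,d\tau$. By (\ref{dom}), both are integrable against $e^{-cu^4}$ for every $c>\kappa$. Lemma A1 gives $\int(AK_t-BK_t')\,du=0$. Differentiating in $t$ shows that the distribution
\[
K_t(A+B')=K_tA-K_t'B+(K_tB)'
\]
annihilates $u^j$ for every $j\ge0$ other than $j=1$. Its Fourier transform is entire, and so it is a multiple of the frequency $\xi$. By the Riemann--Lebesgue lemma the transform is $o(|\xi|)$, so it vanishes. Thus $A+B'=0$ for every $\phi$, which says that $\partial W/\partial a=0$ in the sense of distributions. By continuity $L(\theta,a)=L(\theta,\theta)=0$ for all $\theta$ and $a$, a contradiction.\medskip

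\noindent\textbf{Proof of necessity in Theorem 7}: Let $L$ be a continuous loss that is exact for regions. We first show that, for every weighted log-likelihood $p$ peaked at $a$,
\begin{equation}
p(b)>p(b')\quad\Longrightarrow\quad L(a,b)\le L(a,b').\label{order}
\end{equation}
Take a $\kappa$-regular sample for which the regions agree, and suppose that $\ell_x(b)>t>\ell_x(b')$. Since $\Theta$ is connected and the posterior has full support, $\{\ell_x\ge t\}=C_\gamma(x)$ for $\gamma=\Pi(\ell_x\ge t\,|\,x)\in(0,1)$. Hence $r(b\,|\,x)\le r(b'\,|\,x)$. By continuity in $x$, this inequality holds for every sufficiently large $\kappa$-regular sample with $\ell_x(b)>\ell_x(b')$.

If $p$ has rational weights, apply the inequality to samples with log-likelihood $kp$ and let $k\to\infty$. The posterior concentrates at $a$, and by (\ref{peak}) and (\ref{dom}) the contribution to the risks from outside any neighborhood of $a$ tends to zero. This gives (\ref{order}). Real weights follow by stability and the continuity of $L$.

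Put $D=p(a)-p$, $U_\epsilon=\{b:L(a,b)<\epsilon\}$ and $\rho_\epsilon=\sup_{U_\epsilon}D>0$. By (\ref{order}),
\[
\{D<\rho_\epsilon\}\subset U_\epsilon\subset\{D\le\rho_\epsilon\}.
\]
Every $b\ne a$ lies outside $U_\epsilon$ for small $\epsilon$, so $\rho_\epsilon\to0$. Therefore, for small $\epsilon$, the closure of $U_\epsilon$ is $\{D\le\rho_\epsilon\}$. In Morse coordinates with $D=|\theta|^2$ this is a ball, and $p$ is constant on its boundary.

Now let $m\in V$ be critical at $a$, and choose $p$ so that its points represent $m$. For small $t\ne0$, $p+tm$ is, up to a constant, another weighted log-likelihood peaked at $a$. The sets $U_\epsilon$ do not depend on $p$. So $p+tm$, and hence $m$, is constant on spheres $|\theta|^2=\rho_\epsilon$ of arbitrarily small radius. By Taylor's theorem the quadratic term of $m$ at $a$ is a multiple of $|\theta|^2$, and its cubic term is zero in these coordinates.

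It follows that no element of $V$ has a fold. Indeed, at a critical point the Hessian is either definite or zero, and when it is zero the third derivatives vanish. By Lemma A4 an element of $V$ is determined, up to a constant, by its gradient and Hessian at $a$. Any two elements that are critical at $a$ can be represented with the same $p$, so their Hessians are linearly dependent. Hence the rank is at most $d+1$, and by (M2) it equals $d+1$.

\begin{center}
{\LARGE References}
\end{center}

\begin{description}
\item[ ] Bernardo, J.M. (2005). Intrinsic credible regions: an objective Bayesian approach to interval estimation. Test, 14, 317--384.

\item[ ] Brown, L.D. (1966). On the admissibility of invariant estimators of one or more location parameters. Ann. Math. Statist., 37, 1087--1136.

\item[ ] Burger, M. and Lucka, F. (2014). Maximum a posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators. Inverse Problems, 30, 114004.

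\item[ ] Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. Ann. Statist., 36, 844--874.

\item[ ] Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. Ann. Statist., 7, 269--281.

\item[ ] Evans, M. (1997). Bayesian inference procedures derived via the concept of relative surprise. Comm. Statist. Theory Methods, 26, 1125--1143.

\item[ ] Evans, M., Guttman, I. and Swartz, T. (2006). Optimality and computations for relative surprise inferences. Canad. J. Statist., 34, 113--129.

\item[ ] Evans, M. and Jang, G.H. (2011). Inferences from prior-based loss functions. arXiv:1104.3258.

\item[ ] Evans, M. and Jang, G.H. (2024). Relative belief inferences from decision theory. arXiv:2406.08732.

\item[ ] Ghosh, M. and Liu, R. (2011). Moment matching priors. Sankhy\=a A, 73, 185--201.

\item[ ] Hartigan, J.A. (1998). The maximum likelihood prior. Ann. Statist., 26, 2083--2103.

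\item[ ] Heinrich, C. (2014). The mode functional is not elicitable. Biometrika, 101, 245--251.

\item[ ] Heinrich-Mertsching, C. and Fissler, T. (2022). Is the mode elicitable relative to unimodal distributions? Biometrika, 109, 1157--1164.

\item[ ] Kuiper, N.H. (1970). Minimal total absolute curvature for immersions. Invent. Math., 10, 209--238.

\item[ ] Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. Econometrica, 70, 583--601.

\item[ ] Okudo, M. and Yano, K. (2023). Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

\item[ ] Pereyra, M. (2019). Revisiting maximum-a-posteriori estimation in log-concave models. SIAM J. Imaging Sci., 12, 650--670.

\item[ ] Rukhin, A.L. (1978). Universal Bayes estimators. Ann. Statist., 6, 1345--1351.

\item[ ] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proc. Third Berkeley Symp. Math. Statist. Probab., 1, 197--206.
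\end{description}

\end{document}
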